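# Deferring Rank One Updates until the Central Path Turns

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic interior point algorithm for linear programs with $m$ equations and $n$ variables. Started near the central path, it finds an exact solution with $\tilde O(K)$ rank one updates and $\tilde O(mnK)$ real arithmetic operations, where $K$ counts the turns made by the individual coordinates of the path. It also reduces the duality gap by the factor $2^{-L}$, for $L\ge\log_2 n$, within $O(nL)$ updates and $O(n^3L)$ operations. If the constraints are integral with subdeterminants at most $2^{L_0}$, where $L_0\ge\log_2n$, no starting point is needed, and $\tilde O(nL_0)$ updates and $\tilde O(n^3L_0)$ operations suffice for every real cost vector. A randomized variant with fast matrix multiplication, also started near the path, improves the bound $\tilde O(n^\omega L)$ by the factor $(nL/K)^{\omega-2}$ when $K\le nL$.

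## 1. Introduction

Karmarkar [12] replaced the scaling matrix $D$ of an interior point algorithm by an approximation $\tilde D$ satisfying

$$1/\rho\le \tilde D_{ii}/D_{ii}\le\rho. \tag{1.1}$$

Each reset of an entry of $\tilde D$ costs a rank one update of an inverse. Gonzaga [9], Vaidya [22], and Anstreicher and Bosch [2] obtained $O(n^3L)$ algorithms in this way. Mehrotra [17] showed that the resets can wait until progress stalls. His algorithm takes $O(nL)$ iterations, with at most one update in each. Fast matrix multiplication lowers the operation count [4], and the best bound for dense problems is now the $n^{\omega+o(1)}L$ expected operations of Jiang, Kyng and Zöcklein [11]. All these bounds pay for $n$ coordinates in each of $L$ halvings of the gap.

Other algorithms avoid $L$. Those of Tardos [21] and Vavasis and Ye [23] depend only on the constraint matrix. Later work gives $\tilde O(n^{2.5}\log\kappa^*)$ iterations [5] and $mn^{\omega+1+o(1)}\log(n\kappa^*)$ operations [8], where $\kappa^*$ is the scaled circuit imbalance. General strongly polynomial algorithms have recently appeared, with exponent 50 in [16].

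The work closest to ours is that of Allamigeon, Dadush, Loho, Natura and Végh [1]. Their iteration bound is about $\sqrt n$ times the sum of the *straight line complexities* of the variables. Dadush, Ma, Natura and Végh [7] spend about one matrix multiplication on each nearly straight segment of the path. In both methods a turn of a single coordinate may cost a full factorization.

In this paper a turn of a single coordinate costs only a polylogarithmic number of rank one updates, on average. Let $(x(\mu),s(\mu))$, $0<\mu\le\mu_0$, be the central path. Call an interval *$\Gamma$-flat for $x_i$* if $x_i(\mu')\ge x_i(\mu)/\Gamma$ for all $\mu'\le\mu$ in it, and likewise for $s_i$. Let $k_i(\Gamma)$ be the least number of intervals, each flat for $x_i$ or for $s_i$, that cover $(0,\mu_0]$. Define

$$K=\inf_{\Gamma\ge3}\ \ln\Gamma\sum_{i=1}^n k_i(\Gamma). \tag{1.2}$$

This is a coordinatewise form of the polarization in [1]. We have $K\ge n$, and $K$ is finite because the path converges to a strictly complementary pair. Our algorithms do not need to know $K$. The results are as follows.

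* From a nearly central start, $\tilde O(K)$ updates and $\tilde O(mnK)$ operations give an exact solution, and Mehrotra's bounds on updates and operations are retained (Theorem 2.1). The number of Newton steps is also $\tilde O(K)$. Up to logarithms, this removes the factor $\sqrt n$ from the iteration bound of [1].
* From the same start, a randomized variant reduces the gap by $2^{-L}$ in $\tilde O(n^\omega L\min\{1,K/(nL)\}^{\omega-2})$ operations (Theorem 4.1).
* For integral constraints, the $L$ in Mehrotra's bounds on updates and operations can be replaced, up to logarithms, by a size $L_0$ that ignores the objective (Corollary 5.2). For $m$ proportional to $n$, the best earlier bound of this kind known to us is $\tilde O(n^{\omega+1}L_0)$, which follows from [7]. Ours is $\tilde O(n^3L_0)$ and uses no fast matrix multiplication.

When $K$ is as large as $nL$, we only recover the earlier bounds in $n$ and $L$. We count exact arithmetic operations and comparisons, and make no claim about bit complexity.

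The analysis uses several known ideas: the affine scaling residual of [19], the tracking of singular values along the path [1], dyadic counting of coordinate changes (see [15]), pivoting for large volume [14], and the use of a basis to keep inexact directions feasible [18].

**Notation:** Products, quotients and logarithms of vectors are taken componentwise, and $e$ is the vector of ones. $X$ is the diagonal matrix of $x$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $j$th largest singular value is $\operatorname{sv}_j$. We write $\tilde O(f)$ for $O(f\log^{O(1)}f)$.

## 2. The Algorithm and its Complexity

Let $A$ be an $m\times n$ real matrix of rank $m<n$, and consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}.$$

For a positive feasible pair put $\delta(x,s,\mu)=\|xs/\mu-e\|$. We fix

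$$\beta=10^{-3},\qquad \eta=\beta^2/n^3.$$

A *nearly central start* is a positive feasible pair with $\delta(x,s,\mu_0)\le\beta$.

The algorithm works in stages. It keeps an estimate $\tilde x$ of $x$ and a partition $(U,V)$ of the indices. It predicts that $x_i$ stays constant for $i\in U$ and that $s_i$ stays constant for $i\in V$. It also keeps a basis $B$ of $A$, with complement $J$.

Let $\bar\mu$ be the value of $\mu$ at the start of a stage. The scaled variables and the scaled tableau are

$$\xi=x/\tilde x,\qquad \sigma=s\tilde x/\bar\mu,\qquad T=\tilde X_B^{-1}A_B^{-1}A_J\tilde X_J.$$

The equality constraints then read

$$\xi_B=\bar b-T\xi_J,\qquad \sigma_J=\bar c+T^T\sigma_B. \tag{2.1}$$

Let $T_{VU}$ be the block of $T$ with rows in $V$ and columns in $U$, and name the other blocks similarly. Let $T_0$ be $T$ with $T_{UV}$ and $T_{VU}$ replaced by zero. The inverse carried from stage to stage is that of $H_0=I+T_0T_0^T$.

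Suppose that $\bar\mu$ and $\tilde x_V$ are multiplied by $\theta<1$. The entries of $T_{VU}$, $\bar b_{B\cap V}$ and $\bar c_{J\cap U}$ are then divided by $\theta$. We call them the *growing entries* and denote their largest absolute value by $\gamma$. The block $T_{UV}$ is multiplied by $\theta$. All other data in (2.1) are unchanged, and so is $H_0$.

**Algorithm 2.1.**

*Input:* $A,b,c$ and a nearly central start.

Set $\mu=\mu_0$, $\tilde x=x$ and $V=\emptyset$. Choose $B$ by Gram–Schmidt on the columns of $A\tilde X$, always taking the longest remaining column. Compute $T$ and $H_0^{-1}$, and perform Step 4. Then repeat the following stage.

**Step 1.** Jump if the previous stage was not a jump, $\gamma<\eta$, and no entry of $T_{UV}$ exceeds $\eta$ in absolute value. Otherwise halve.

*Jump.* Set $\theta=\gamma/\eta$. Multiply $x_{J\cap V}$ and $s_{B\cap U}$ by $\theta$, and recompute $x_B$ and $s_J$ from the equality constraints. If $\theta=0$, stop.

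*Halving.* Set $\theta=1/2$.

(a) Start from each of $R=T_{UV}$ and $R=T_{VU}$. While $R$ has a column $r$ with $\|r\|>\eta$, subtract $rr^TR/r^Tr$ from $R$. Let $\tilde T$ be $T_0$ plus the matrices subtracted, placed in their blocks. Put $\tilde A=[I\ \ \tilde T]$ and $z=e$. Obtain $(\tilde AZ^2\tilde A^T)^{-1}$ from a copy of $H_0^{-1}$ by rank one updates.

(b) While $\mu>\bar\mu/2$, take the following *Newton step*. For $\alpha=\beta,\beta/2,\beta/4,\ldots$, put $\mu'=\max\{(1-\alpha)\mu,\bar\mu/2\}$, and find $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^T$ with

$$\|s\Delta x+x\Delta s-(\mu'e-xs)\|\le\beta^2\mu. \tag{2.2}$$

Move to the first trial $(x+\Delta x,s+\Delta s,\mu')$ that is positive and has $\delta\le\beta$. Then, for each $i$ with $\xi_i/z_i\notin[1/16,16]$, set $z_i=\xi_i$ and update $(\tilde AZ^2\tilde A^T)^{-1}$.

**Step 2.** Set $\mu=\theta\bar\mu$, multiply $\tilde x_V$ by $\theta$, and rescale $T$.

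**Step 3.** For each $i$ with $x_i/\tilde x_i\notin[1/2,2]$, make a *correction*: set $\tilde x_i=x_i$, move $i$ to the other of the sets $U,V$, and update $T$ and $H_0^{-1}$.

**Step 4.** While some $|T_{ij}|>2$, pivot on that entry and update $H_0^{-1}$.

As long as the predictions hold, the scaling follows the iterates without changing $H_0$. A jump crosses an interval of any length on which the scaled problem hardly changes. The updates are made one at a time, so a run can be cut into iterations of $O(mn)$ operations with at most one update each, as in [17].

At the start of every stage the iterate is positive and feasible, and

$$\delta\le2\beta,\qquad 1/2\le\xi_i\le2,\qquad \|[I\ \ T]\|\le\Omega, \tag{2.3}$$

with $\delta\le\beta$ unless the previous stage was a jump. This follows from Steps 1(b), 3 and 4 and Lemma 3.4(a). Here $\Omega=2n$. We allow any $\Omega\ge2n$ in (2.3), for use in Section 4.

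**Theorem 2.1.** *Run Algorithm 2.1 from a nearly central start.*

*(a) It stops at a strictly complementary optimal pair after $O(K\log^3K)$ rank one updates, $O(K\log^4K)$ Newton steps and jumps, and $O(mnK\log^6K)$ arithmetic operations.*

*(b) For every integer $L\ge\log_2n$, it stops or reaches $\mu\le2^{-L}\mu_0$ within $O(nL)$ rank one updates, $O(\sqrt nL)$ Newton steps and jumps, and $O(mn^2L)$ arithmetic operations.*

**Proof.** If $T'=T+uv^T$, then

$$T'T'^T-TT^T=\big[(T'v)(T'v)^T-(Tv)(Tv)^T\big]/\|v\|^2.$$

So a rank one change of $T_0$ or $\tilde T$ costs two updates and $O(mn)$ operations. Adding before subtracting keeps the matrices positive definite.

A correction changes one row or column of $T_0$. A pivot changes $T$ by a rank one matrix outside the pivot row and column, and hence changes $T_0$ by at most four rank one matrices. Each correction or pivot therefore costs $O(1)$ updates and $O(mn)$ operations. Apart from its pivots, the initialization costs $O(m^2n)$.

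Consider the first $M$ stages. Let $C$ be the number of corrections and $\Pi$ the number of pivots. Let $F$ be the sum of $|\ln(x_i/\tilde x_i)|$ over the corrections, taken just before each one.

Section 3 attaches numbers $\nu\le m$ and $W\le n$ to each halving. By Lemma 3.7, Step 1 of a halving takes $O(\nu+W)$ updates and $O(1+\sqrt W)$ Newton steps, and a Newton step takes $O(mn\log^2n)$ operations besides its updates. With sums running over the halvings, Theorem 3.1 and Lemmas 3.4, 3.6 and 3.8 give

$$\sum W\le K,\qquad C=O(K\log^2 2M),\qquad F=O(\min\{C\log n,\ nM\}),$$

$$\sum\nu=O((m+C)\log\Omega),\qquad M=O((n+C)\log^2\Omega), \tag{2.4}$$

$$\Pi=O\Big(n\log n+\sum\nu+F+M/n\Big).$$

Thus $M=O(K\log^2n\log^22M)$, which implies $M=O(K\log^4K)$. This holds for every initial part of the run, so the algorithm stops. By Lemma 3.4(a) its output is optimal and strictly complementary.

It now follows that $C=O(K\log^2K)$, and that $\sum\nu$ and $\Pi$ are $O(K\log^3K)$. The number of Newton steps is $O(M+K)$. This proves (a).

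For (b), there are at most $L$ halvings, so $M\le2L+1$. Then $C$, $F$, $\sum\nu$, $\sum W$ and $\Pi$ are all $O(nL)$. The $O(\sqrt nL)$ Newton steps cost $O(mn^{3/2}L\log^2n)=O(mn^2L)$ operations. □

## 3. Analysis of the Algorithm

We first bound the total deviation of the path from straight motion. We then analyze a single stage, and finally count stages and pivots.

Parametrize the path by $t=\ln(\mu_0/\mu)$, and put $p=-\dot x/x$ and $q=-\dot s/s$. Then $p+q=e$. The vector $p$ lies in $X^{-1}\ker A$, and $q$ lies in the orthogonal complement of this space. Let

$$E(t)=\|\min(|p|,|q|)\|.$$

This is the distance from $p$ to $\{0,1\}^n$, and $E\le\|p\|\le\sqrt n$. For a halving, let $W$ be the integral of $E^2$ over its $t$-interval, which has length $\ln2$.

**Theorem 3.1.** *We have $\int_0^\infty E^2\,dt\le K$. The first $M$ stages make $O(K\log^22M)$ corrections.*

The proof uses two lemmas. The first is standard.

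**Lemma 3.2.** *If $\delta=\delta(x,s,\mu)\le1/2$, then $\|\ln(x/x(\mu))\|\le2\delta$ and $\|\ln(s/s(\mu))\|\le2\delta$.*

**Proof.** Put $r=x/x(\mu)$, $w=xs/\mu$ and $y=(r-e)/\sqrt r$. Orthogonality gives $\sum(r_i-1)(w_i/r_i-1)=0$, that is,

$$\|y\|^2=\sum(w_i-1)y_i/\sqrt{r_i}.$$

Since $1/\sqrt{r_i}\le1+|y_i|$, we get $\|y\|\le\delta(1+\|y\|)$, so $\|y\|\le2\delta$. Finally, $|\ln r_i|\le|y_i|$. The argument for $s$ is the same. □

**Lemma 3.3.** *(a) Let $\mu'<\mu$. For each $i$, let $r_i$ be either $x_i(\mu')/x_i(\mu)$ or $s_i(\mu')/s_i(\mu)$, chosen arbitrarily. Then $\sum r_i\le n$.*

*(b) We have $\|\dot p\|\le E(1+E)$. Consequently $1/(1+E)$ is 1-Lipschitz in $t$.*

**Proof.** (a) With $\theta=\mu'/\mu$, the ratio not chosen is $\theta/r_i$. Orthogonality gives $\sum(r_i+\theta/r_i)=(1+\theta)n$. Using $1/r_i\ge2-r_i$, we get $(1-\theta)\sum r_i\le(1-\theta)n$.

(b) We have $\ddot x/x=p-pq-\dot p$ and $\ddot s/s=q-pq+\dot p$. Hence $pq+\dot p$ lies in $X^{-1}\ker A$, and $pq-\dot p$ lies in its orthogonal complement. So $\|\dot p\|=\|pq\|\le E(1+E)$. The last claim follows because $E$ is a 1-Lipschitz function of $p$. □

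**Proof of Theorem 3.1.** Fix $\Gamma\ge3$ with $S=\sum k_i(\Gamma)$ finite. For each $i$, divide $(0,\mu_0]$ into $k_i(\Gamma)$ flat pieces that meet only at endpoints. On each piece select the variable, $x_i$ or $s_i$, for which it is flat.

Let $v_i(t)$ be $p_i(t)$ or $q_i(t)$ according to this selection. In either case $v_i(1-v_i)=p_iq_i$. As $p^Tq=0$,

$$\sum_i v_i=\sum_i v_i^2\ge E^2.$$

The integral of $v_i$ over any bounded subinterval of a piece is at most $\ln\Gamma$. Hence $\int E^2\,dt\le S\ln\Gamma$, and the first claim follows by taking the infimum over $\Gamma$.

Now choose $\Gamma$ with $S\ln\Gamma\le2K$. Let $\mu_0>\mu_1>\cdots>\mu_M>0$ be the stage boundaries, omitting a final jump to zero. Put $\psi(r)=r-1-\ln r$, so that $\psi(r)\ge\frac13\min\{1,\ln^2r\}$.

Consider the dyadic index intervals $[a2^l,(a+1)2^l]\subseteq[0,M]$. They form $\ell\le\log_22M$ levels. Call $i$ *good* for such an interval if the corresponding range of $\mu$ lies in one piece of $i$. In that case let $r_i$ be the ratio of the final to the initial value of the selected variable. By Lemma 3.3(a),

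$$\sum_{i\text{ good}}\psi(r_i)\le\#\{i\text{ not good}\}-\sum_{i\text{ good}}\ln r_i.$$

Sum this over one level. The first terms total at most $S$. The logarithms telescope within each piece and contribute at most $S\ln\Gamma$. The sum of all the values $\psi(r_i)$, over all levels, is therefore at most $4K\ell$.

Call $[j,j']$ a *move* of $i$ if $[\mu_{j'},\mu_j]$ lies in one piece and the logarithm of the selected variable changes across it by at least $1/2$ in absolute value. A move splits into at most $2\ell$ dyadic intervals, all good for $i$. By the Cauchy–Schwarz inequality their $\psi$-values sum to at least $1/(24\ell)$. So a family of moves in which those of the same coordinate do not overlap has $O(K\ell^2)$ members.

Finally, consider the interval between two consecutive corrections of $i$, or between the start and the first correction. If $i\in U$ there, then $\ln x_i$ has changed by more than $\ln2$. By Lemma 3.2, $\ln x_i(\mu)$ has changed by at least $\ln2-8\beta>1/2$. If $i\in V$, the same holds for $\ln(x_i(\mu)/\mu)=-\ln s_i(\mu)$.

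The labels $U$ and $V$ alternate. Among these intervals lying in one piece, every second one is thus a move. Fewer than $k_i(\Gamma)$ of the intervals lie in no piece. Hence $C=O(K\ell^2+S)$. □

We turn to a single stage that starts from (2.3).

**Lemma 3.4.** *(a) A jump with $\theta>0$ gives a positive feasible pair with $\delta\le2\beta$. A jump with $\theta=0$ gives a strictly complementary optimal pair.*

*(b) In a halving, every iterate satisfies $1/(5n)\le\xi_i\le3n$ and $\sum(\xi_i+1/\xi_i)=O(n)$.*

*(c) $F=O(\min\{C\log n,\ nM\})$.*

**Proof.** (a) Express the new pair in the scaling that results from Step 2. Then $\xi_J$ and $\sigma_B$ are unchanged, and their entries are at most 3. Each coefficient in (2.1) changes by at most $\eta$. So each entry of $\xi_B$ and $\sigma_J$ changes by at most $4n\eta$. All scaled variables remain in $[1/3,3]$, and $\delta$ grows by at most $12n^{3/2}\eta\le\beta$.

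If $\gamma=0$, this argument applies to every $\theta\in(0,1)$. The unscaled pair is affine in $\theta$. As $\theta\to0$, its gap tends to zero, while $x_U$ and $s_V$ stay bounded away from zero.

(b) For $\bar\mu/2\le\mu\le\bar\mu$, Lemma 3.3(a) shows that the ratios $x_i(\mu)/x_i(\bar\mu)$ sum to at most $n$ and their reciprocals to at most $2n$. By (2.3) and Lemma 3.2, $\xi_i$ is within the factor $2\exp(8\beta)$ of the $i$th ratio.

(c) By (a) and (b), each term of $F$ is $O(\log n)$, and the terms of one stage sum to $O(n)$. □

**Lemma 3.5.** *Let $\delta(x,s,\mu)\le2\beta$, and let $E_0$ be the value of $E$ at $\mu$. A trial with $1-\mu'/\mu\le\beta/(1+E_0)$ is accepted.*

**Proof.** The step has $t$-length $h\le1.01\beta/(1+E_0)$. Let $\chi\in\{0,1\}^n$ be nearest to $p$ at $\mu$. By Lemma 3.3(b), both $1+E$ and $\|p-\chi\|$ stay below $1.01(1+E_0)$ along the step. Integrating and using Lemma 3.2, we obtain

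$$\ln(x(\mu')/x)=-h\chi+y,\qquad \ln(s(\mu')/s)=-h(e-\chi)+y',\qquad \|y\|,\|y'\|\le6\beta.$$

All entries of the two left sides are at most $8\beta$ in absolute value. For each $i$, one of the two entries equals $y_i$ or $y_i'$. Hence $u=x(\mu')/x-e$ and $u'=s(\mu')/s-e$ satisfy $\|uu'\|\le70\beta^2$.

The errors $f=x+\Delta x-x(\mu')$ and $f'=s+\Delta s-s(\mu')$ are orthogonal. By (2.2),

$$\|sf+xf'\|\le\|xsuu'\|+\beta^2\mu\le72\beta^2\mu.$$

Dividing by $\sqrt{xs}$ and using orthogonality gives $\|(f/x,f'/s)\|\le73\beta^2$. Therefore $\|(f/x(\mu'),f'/s(\mu'))\|\le75\beta^2$. The trial pair is positive and has $\delta\le110\beta^2<\beta$. □

Next we show that $T_{UV}$ and $T_{VU}$ have low numerical rank on average. Write $\bar A=[I\ \ T]$, and define $0\le\lambda_1\le\cdots\le\lambda_m\le\infty$ by

$$\lambda_j=\min_{\dim Y=j}\ \max_{0\ne y\in Y}\frac{\|\bar A_U^Ty\|}{\|\bar A_V^Ty\|}. \tag{3.1}$$

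The numbers $\lambda_j^2/(1+\lambda_j^2)$ are the eigenvalues of $\bar A_U\bar A_U^T$ relative to $\bar A\bar A^T$. So the $\lambda_j$ do not depend on $B$, and exchanging $U$ with $V$ replaces them by their reciprocals.

Put $\tau=\eta^2/\Omega$ and $\zeta=\tau/(2\Omega^2)$. At the start of a stage let

$$\nu=\#\{j:\zeta\le\lambda_j\le1/\zeta\},\qquad a=|B\cap V|.$$

**Lemma 3.6.** *(a) We have $\lambda_j\le\Omega$ for $j\le a$. Each of $T_{UV}$ and $T_{VU}$ has at most $\nu$ singular values that are at least $\tau$.*

*(b) The sum of $\nu$ over the halvings is $O((m+C)\log\Omega)$.*

**Proof.** (a) Split $y=(y_U,y_V)$ by the labels of the basic indices. Then

$$\bar A_U^Ty=(y_U,\ T_{UU}^Ty_U+T_{VU}^Ty_V).$$

On the $a$-dimensional space $y_U=0$, the ratio in (3.1) is at most $\Omega$. This is the first claim.

Suppose $T_{VU}$ has $k$ singular values at least $\tau$. Restrict $y_V$ to the span of their left singular vectors, leaving $y_U$ free. On this space, of dimension $m-a+k$, the number $f=\|\bar A_U^Ty\|$ satisfies

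$$\|y_U\|\le f,\qquad \tau\|y_V\|\le(1+\Omega)f.$$

Thus $\|y\|\le2\Omega f/\tau$, and the ratio in (3.1) is at least $\zeta$. So $\lambda_{a-k+1},\ldots,\lambda_a$ lie in $[\zeta,\Omega]$, and $k\le\nu$. The other block is treated symmetrically.

(b) Put $w=1+\log_2(1/\zeta)=O(\log\Omega)$. Let $\Phi$ be the sum of the numbers $\log_2\lambda_j$, each truncated to $[-w,w]$. Step 2 divides every $\lambda_j$ by $\theta$. It never decreases $\Phi$, and in a halving it increases $\Phi$ by at least $\nu$.

A correction affects one column of $A\tilde X$, so it leaves the ratio in (3.1) unchanged on a subspace of codimension at most one. The new values therefore satisfy $\lambda_j'\ge\lambda_{j-1}$ for $j\ge2$, and $\Phi$ falls by at most $2w$. Since $|\Phi|\le mw$, we get $\sum\nu\le2w(m+C)$. □

**Lemma 3.7.** *Step 1 of a halving takes $O(\nu+W)$ rank one updates and $O(1+\sqrt W)$ Newton steps. Each update costs $O(mn)$ operations, and each Newton step costs a further $O(mn\log^2n)$.*

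**Proof.** Suppose Step 1(a) makes $k>\nu$ subtractions in one block. The columns chosen span a volume greater than $\eta^k$ in the original block. By Lemma 3.6(a), this volume is at most

$$\Omega^\nu\tau^{k-\nu}=\eta^k(\Omega/\eta)^{2\nu-k}.$$

Hence $k\le2\nu$. On completion, $\|T-\tilde T\|\le\sqrt n\,\eta$.

Let $u_i$ be the integral of $\min(|p_i|,|q_i|)$ over the stage. Then $\sum u_i^2\le W$, and the total variation of $\ln x_i(\mu)$ is at most $\ln2+u_i$. By (2.3) and Lemma 3.2, each reset of $z_i$ uses up a variation of at least $\ln8-8\beta>2$. There are no resets unless $u_i>1$, and then at most $u_i^2$. So Step 1(b) makes at most $W$ updates.

By Lemma 3.5, a Newton step needs $O(\log n)$ trials, and every step but the last has $\alpha\ge\beta/(2(1+E_0))$. By Lemma 3.3(b), the integral of $1+E$ over such a step is at least $\beta/4$. Its integral over the stage is at most $1+\sqrt W$. This bounds the number of steps.

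It remains to obtain (2.2). Put $d=\xi/\sigma$, $g=(\mu'/\bar\mu)e-\xi\sigma$ and $H=\bar A\operatorname{diag}(d)\bar A^T$. The ratios $d_i/z_i^2$ lie between positive absolute constants. By Lemma 3.4(b),

$$\|Z(\tilde A-\bar A)^Ty\|\le3n^{3/2}\eta\|y\|\le\tfrac12\|Z\bar A^Ty\|.$$

So $\tilde AZ^2\tilde A^T$ approximates $H$ spectrally within absolute constants. The eigenvalues of $H$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Hence $O(\log n)$ damped Richardson iterations, preconditioned by the stored inverse, give a vector $y$ whose residual $r=\bar A(g/\sigma)-Hy$ satisfies $\|\sigma_Br\|\le\beta^2/2$. Each iteration costs $O(mn)$.

Take $\Delta\sigma=\bar A^Ty$ and $\Delta\xi=g/\sigma-d\Delta\sigma$, and then subtract $r$ from $\Delta\xi_B$. Now $\bar A\Delta\xi=0$ exactly, and $\|\sigma\Delta\xi+\xi\Delta\sigma-g\|\le\beta^2/2$. Undoing the scaling gives (2.2). □

**Lemma 3.8.** *We have $\Pi=O(n\log n+\sum\nu+F+M/n)$ and $M=O((n+C)\log^2\Omega)$.*

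**Proof.** Consider

$$G=\tfrac12\ln\det(I+TT^T)=\tfrac12\ln\det(A\tilde X^2A^T)-\ln|\det(A_B\tilde X_B)|\ \ge0.$$

In the initial Gram–Schmidt factorization, no entry of the triangular factor exceeds the diagonal entry of its row in absolute value. So Hadamard's inequality gives $G\le\frac m2\ln n$ initially. A pivot decreases $G$ by more than $\ln2$. The corrections increase it by at most $F$ in total.

The partial derivatives of $G$ with respect to the entries of $T$ are at most $1/2$ in absolute value. So Step 2 of a jump increases $G$ by at most $n^2\eta=\beta^2/n$. By Lemma 3.6(a), Step 2 of a halving increases it by

$$a\ln2+\frac12\sum_{j=1}^m\ln\frac{\lambda_j^2+1/4}{\lambda_j^2+1}\ \le\ \frac12\sum_{j\le a}\ln\frac{4\lambda_j^2+1}{\lambda_j^2+1}\ \le\ \nu\ln2+\tfrac32m\zeta^2.$$

Consequently

$$\Pi\ln2\le O(n\log n)+\sum\nu+F+\beta^2M/n, \tag{3.2}$$

which is the first claim.

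Call a stage *busy* if it makes a correction, changes the basis, or is a halving with $\nu\ge1$. There are at most $C+\Pi+\sum\nu$ busy stages.

Consider a run of consecutive stages that are not busy. A jump in the run stops the algorithm or leaves $\gamma=\eta$. A halving in the run doubles $\gamma$, and by Lemma 3.6(a) it leaves the entries of $T_{UV}$ below $\eta$. It is therefore followed by a jump unless $\gamma\ge\eta$.

From the third stage of the run on, we thus have $\gamma\ge\eta$, and every stage doubles $\gamma$. But (2.1) and (2.3) give $\gamma\le3\sqrt n\,\Omega$. So the run has at most $Q-1$ stages, where $Q=4+\log_2(3\sqrt n\,\Omega/\eta)$. Hence

$$M\le Q\Big(1+C+\Pi+\sum\nu\Big). \tag{3.3}$$

Substitute (3.2). The coefficient of $M$ on the right is $Q\beta^2/(n\ln2)<1/2$. The second claim now follows from Lemmas 3.4(c) and 3.6(b). □

## 4. Bulk Updates

Let $\omega\in(2,3]$ be the exponent of any bilinear algorithm for matrix multiplication. A matrix product with two dimensions at most $n$ and the third $O(k)$, where $k=O(n)$, costs $O(n^2k^{\omega-2})$. In this section we use a real RAM, as in [11], with uniform and Gaussian random numbers.

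**Theorem 4.1.** *Let $L\ge1$ be an integer. From a nearly central start, a randomized algorithm finds either an optimal pair or a positive feasible pair with $\delta\le2\beta$ and $\mu\le2^{-L}\mu_0$. With probability at least $1-1/n$, it takes*

$$\tilde O\big(n^2\min\{L,K\}^{3-\omega}\min\{nL,K\}^{\omega-2}\big)$$

*operations.*

We use three known tools.

**(i) Fixed points** [11, Theorem 2.2]. Let $f(t)=\sqrt{t^2+4}-2$, applied componentwise. Let $H$ be an $N\times N$ matrix with $\|H\|\le1$, and let $\|h\|\le N$. Suppose $u=Hf(u)+h$ has a unique solution, and that its $\ell_1$ norm is at most $N$. Then in expected time $O(N^2\log^4N)$ one finds $\hat u$ with $\|Hf(\hat u)+h-\hat u\|\le N^{-5}$ and $\|\hat u\|\le512N$.

**(ii) Low rank approximation** [10, Theorem 10.5]. Let $R$ have dimensions at most $n$, where $n\ge12$, and let $k\ge4$ be even. Project $R$ onto the span of $k$ Gaussian combinations of its columns. The expected Frobenius error is at most $\sqrt{3n}\operatorname{sv}_{k/2+1}(R)$. So the error is at most $n\operatorname{sv}_{k/2+1}(R)$ with probability at least $1/2$. The error is zero almost surely if $k\ge\operatorname{rank}R$. The cost is $O(n^2k^{\omega-2})$.

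**(iii) Volume sampling** [3, 20]. Let $Y$ be an $r\times N$ matrix of rank $r$. In expected time $\tilde O(Nr^{\omega-1})$ one finds a basis $S$ with

$$\|Y_S^{-1}Y\|_F\le2N,\qquad |\det Y_S|\ge2^{-N/2-1}\det(YY^T)^{1/2}.$$

To see this, draw $S$ with probability proportional to $(\det Y_S)^2$. Cramer's rule gives $\mathbb E\|Y_S^{-1}Y\|_F^2\le r+r(N-r)$. Each inequality therefore holds with probability at least $3/4$, the second because there are at most $2^N$ bases. Both can be checked. The sample is drawn by the modified LU factorization of the kernel $Y^T(YY^T)^{-1}Y$ in [20]. Process $r$ columns at a time, and keep the remaining kernel in factored form with an $r\times r$ middle matrix. Each group of columns then costs $\tilde O(r^\omega)$.

The next lemma replaces Step 4. We assume that $n$ exceeds an absolute constant, since Theorem 2.1 covers bounded $n$.

**Lemma 4.2.** *There is a procedure that makes $\|[I\ \ T]\|\le n^{O(\log n)}$. Provided its approximations meet the bound in (ii), either it leaves the basis unchanged and costs $O(n^2)$, or there is a $k\le2n$ such that it exchanges at most $k$ indices, decreases $G$ by at least $k$, and has expected cost $\tilde O(n^2k^{\omega-2})$.*

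**Proof.** Put $\Theta_k=n^{10\log_2(2n/k)}$, so that $\Theta_{k/2}=n^{10}\Theta_k$. If $\|T\|_F\le\Theta_2$, do nothing.

Otherwise apply (ii) with $k=4,8,\ldots$ until $T=YZ+R$ with $\|R\|_F\le\Theta_k$. Here $Y$ has $r\le k$ independent columns and $Z$ has $r$ independent rows. The failure of the preceding test shows that

$$\operatorname{sv}_{k/4}(T)\ge n^9\Theta_k.$$

By (iii), choose $r$ rows $B'$ of $Y$ and $r$ columns $J'$ of $Z$ so that $Y'=YY_{B'}^{-1}$ and $Z'=Z_{J'}^{-1}Z$ have norms at most $2n$. The submatrix $T'=T_{B'J'}$ satisfies

$$T=Y'T'Z'+R',\qquad\|R'\|\le5n^2\Theta_k.$$

Hence $\operatorname{sv}_{k/4}(T')\ge n^6$. Apply (iii) to $[I\ \ T']$, and replace $B'$ by the resulting $r$ indices from $B'\cup J'$. This multiplies the absolute basis determinant by at least $n^{3k/2}2^{-k-1}\ge\exp(k)$. So $G$ falls by at least $k$.

To bound the new tableau, obtain it from $[I\ \ T]$ in three operations.

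1. Subtract from the rows outside $B'$ the combinations of the rows $B'$ given by $Y'$. This cancels $Y'T'Z'$ there and leaves norm $n^{O(1)}\Theta_k$.
2. Multiply the rows $B'$ by the inverse of the chosen basis of $[I\ \ T']$. Their nonbasic part was $T'Z'+R'_{B'}$, so by (iii) they now have norm $n^{O(1)}\Theta_k$.
3. Use these rows to clear the new basic columns in the other rows.

The result has norm at most $n^{O(1)}\Theta_k^2=n^{O(\log n)}$. All products have one dimension $O(k)$. □

**Proof of Theorem 4.1.** We modify Algorithm 2.1. Step 4 is replaced by Lemma 4.2, so that (2.3) holds with $\Omega=n^{O(\log n)}$. The first basis is chosen by (iii), which gives $G=O(n)$.

In stage $j$, each application of (ii) takes the best of $O(\log(nj))$ trials. The routines (i) and (iii) are restarted whenever they exceed twice their expected time bounds. With probability at least $1-1/n$, all calls in all stages then meet their bounds, with $O(\log(nj))$ overhead. Assume this event.

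In Step 1(a), approximate the two blocks by (ii), doubling the rank until the Frobenius error is at most $\eta$. By Lemma 3.6(a), rank $O(1+\nu)$ suffices.

Along with $H_0^{-1}$, store the orthogonal projection onto the row space of $[I\ \ T_0]$. By the Woodbury formula, a change of rank $O(k)$ in $T_0$ changes both matrices by explicit terms of rank $O(k)$, at cost $O(n^2k^{\omega-2})$. This applies to $k$ corrections and to an exchange of $k$ indices. It also yields the projection $P$ onto the row space of $\tilde A$.

Step 1(b) is replaced by a single call of (i). Consider the perturbed problem whose feasible pairs satisfy $\xi'-\xi\in\ker\tilde A$ and $\sigma'-\sigma\in\operatorname{range}\tilde A^T$. With $H=I-2P$, these conditions say

$$(\xi'-\sigma')-(\xi-\sigma)=H(\xi'+\sigma'-\xi-\sigma). \tag{4.1}$$

Following [11], put $u=\sqrt2(\xi'-\sigma')$. A pair is positive with $\xi'\sigma'=e/2$ exactly when $\sqrt2(\xi'+\sigma')=f(u)+2e$. Then (4.1) becomes $u=Hf(u)+h$ with $\|h\|=O(\sqrt n)$. Its unique solution is a central point of the perturbed problem, and $\|u\|_1=O(n)$ by Lemmas 3.2 and 3.3(a). After padding with zeros to a dimension $N=O(n)$, tool (i) applies.

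Its output defines a positive pair with $\hat\xi\hat\sigma=e/2$. The entries of this pair and their reciprocals are $O(n)$. Changing $\hat\xi-\hat\sigma$ by $O(n^{-5})$, with the sum fixed, makes (4.1) exact. Recomputing $\xi_B$ and $\sigma_J$ from the true equations (2.1) moves the pair by a further $O(n\eta)$. The result is positive and feasible, with $\delta=O(1/n)\le\beta$ at $\bar\mu/2$.

Theorem 3.1 and Lemmas 3.4 and 3.6 apply unchanged. So does Lemma 3.8, with $\Pi$ now the sum of the numbers $k$ in Lemma 4.2. In (3.3) we have $Q=O(\log^2n)$, and the coefficient of $M$ is still below $1/2$. Thus (2.4) holds, and $M=\tilde O(\min\{L,K\})$.

Let $k_j$ be the sum of 1, the number of corrections in stage $j$, its number $k$ from Lemma 4.2, and its $\nu$ if it is a halving. Then $k_j=O(n)$. Up to powers of $\log(nM)$, stage $j$ costs $n^2k_j^{\omega-2}$, and $\sum k_j$ is at most $\min\{nL,K\}$. By Hölder's inequality,

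$$\sum_jk_j^{\omega-2}\le M^{3-\omega}\Big(\sum_jk_j\Big)^{\omega-2}.$$

This gives the stated bound. The initialization costs $\tilde O(n^\omega)$, which is covered because $K\ge n$. □

## 5. Bounds on the Number of Turns

Following [1], let $x_i^{\max}(g)$ be the largest value of $x_i$ over feasible points whose objective is within $g$ of the optimum. This function is concave and nondecreasing. For $0<\epsilon\le1$, its straight line complexity $\mathrm{SLC}_\epsilon(i)$ is the least number of pieces of a continuous piecewise linear function lying between $\epsilon x_i^{\max}$ and $x_i^{\max}$ on $[0,n\mu_0]$.

Let $\kappa$ be the largest ratio of the absolute values of two nonzero entries of a minimal support vector in $\ker A$. Let $\kappa^*$ be its infimum over positive column scalings. The next lemma adapts arguments of [1, 6] to (1.2). The parameter in (b) was used for the simplex method in [13].

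**Lemma 5.1.** *(a) $K\le2\ln(4n/\epsilon)\sum_i\mathrm{SLC}_\epsilon(i)$.*

*(b) If $(P)$ has a bounded feasible set, and the positive coordinates of its vertices differ by a factor of at most $\rho$, then $K\le2n\ln(2n\rho)$ for every $c$.*

*(c) $K=O(mn\log(n\kappa^*))$ for all $b$ and $c$ that admit a central path.*

**Proof.** A feasible $x$ within $n\mu$ of the optimum has $x^Ts(\mu)\le2n\mu$. Therefore

$$x_i^{\max}(n\mu)/(2n)\le x_i(\mu)\le x_i^{\max}(n\mu).$$

Suppose that $\varphi\le x_i^{\max}\le\rho\varphi$ on an interval of $g=n\mu$. If $\varphi$ is constant, the interval is $2n\rho$-flat for $x_i$. If $\varphi$ is proportional to $g$, it is $2n\rho$-flat for $s_i$.

(a) On each linear piece, $x_i^{\max}$ is within the factor $1/\epsilon$ of its chord $a+a'g$, where $a,a'\ge0$. Take $\varphi=\max\{a,a'g\}$ and $\rho=2/\epsilon$.

(b) Let $l$ be the smallest positive vertex coordinate. Let $g_i$ be the smallest objective gap of a vertex with $x_i>0$. Writing feasible points as convex combinations of vertices shows that we may take $\varphi=l\min\{1,g/g_i\}$, or $\varphi=l$ if $g_i=0$. Thus $k_i(2n\rho)\le2$.

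(c) Let $x^*$ be an optimal vertex, and let $x$ be feasible with gap at most $g$. Write $x-x^*$ as a sum of at most $n$ minimal support vectors $h$ that agree with it in sign. Each $x^*+h$ is feasible and has gap at most $g$.

Consider a minimal support direction that is feasible at $x^*$, normalized by $h_i=1$. It can increase $x_i$ by $\min\{a_h,g/c^Th\}$, where $a_h=\min_{h_j<0}x_j^*/|h_j|$ and the second term is infinite if $c^Th=0$. The number $a_h$ is infinite or is within the factor $\kappa$ of one of the at most $m$ positive coordinates of $x^*$.

Round $a_h$ to that value, and keep the largest slope for each of the at most $m+1$ values. This gives

$$\varphi(g)=\kappa^{-1}\max\Big\{x_i^*,\ \max_{j\le m+1}\min\{a_j,a_j'g\}\Big\},\qquad \varphi\le x_i^{\max}\le2n\kappa^2\varphi.$$

Since $\varphi$ is nondecreasing and $\varphi/g$ is nonincreasing, each constant and each slope occurs on at most one interval. Hence $k_i(4n^2\kappa^2)=O(m)$. Finally, $K$ does not change under column scaling. □

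Part (a) gives the comparison with [1] made in Section 1. By (c), from a nearly central start, Algorithm 2.1 takes $\tilde O(mn\log(n\kappa^*))$ Newton steps and rank one updates. Part (b) removes the objective from Mehrotra's bounds.

**Corollary 5.2.** *Let $A$ and $b$ be integral, and let $c$ be any real vector. Suppose an integer $L_0\ge\log_2n$ is given such that all subdeterminants of $[A\ \ b]$ are at most $2^{L_0}$ in absolute value. Without a starting point, one can deterministically solve $(P)$ and $(D)$, or show that they have no optimal solutions, with $O(nL_0\log^3(nL_0))$ rank one updates and $O(mn^2L_0\log^6(nL_0))$ arithmetic operations.*

*If instead $[A^T\ c]$ is integral and satisfies the subdeterminant bound, and $b$ is real, the same holds with $n$ in place of $m$.*

**Proof.** Put $\Delta=2^{L_0}$, $\Delta'=8n^2\Delta^3$ and $\Lambda=1+2\Delta'^2\|c\|_1$. Minimize $c^Tx+\Lambda y$ subject to

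$$Ax+(b-\Delta Ae)y=b,\qquad e^Tx+\Delta y+z=(n+2)\Delta,\qquad x,y,z\ge0.$$

The point $(\Delta e,1,\Delta)$ is feasible. With $\lambda=(\|c\|_1+\Lambda)/\beta$, the vector $(c,\Lambda,0)+\lambda(e,\Delta,1)$ is a positive dual slack. Together they form a nearly central start for $\mu_0=\lambda\Delta$.

Expanding along the last row and the column of $y$ shows that all subdeterminants of this system, including its right side, are at most $\Delta'$. Its positive vertex coordinates therefore lie in $[1/\Delta',\Delta']$. Lemma 5.1(b) gives $K=O(nL_0)$, and Theorem 2.1(a) finds a strictly complementary solution within the stated bounds.

Every vertex of $(P)$ gives a feasible point with $y=0$ and $z\ge2\Delta$. By the choice of $\Lambda$, a vertex with $y>0$ costs more than any vertex with $y=0$. There are three cases for the output.

* If $y>0$, then $(P)$ is infeasible.
* If $y=0$ and $z>0$, the multiplier of the last row vanishes. Then $x$ and the other multipliers solve $(P)$ and $(D)$.
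* If $y=z=0$, strict complementarity shows that every optimal solution has $z=0$. So $(P)$ has no optimal vertex and is unbounded.

For the last statement, apply the result to $(D)$ in standard form, with constraint matrix $[A^T\ \ {-A^T}\ \ I]$. □

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh (2025). "Interior point methods are not worse than simplex," *SIAM Journal on Computing*; arXiv:2206.08810.

[2] K. M. Anstreicher and R. A. Bosch (1992). "Long steps in an $O(n^3L)$ algorithm for linear programming," *Mathematical Programming*, 54, 251–265.

[3] H. Avron and C. Boutsidis (2013). "Faster subset selection for matrices and applications," *SIAM Journal on Matrix Analysis and Applications*, 34, 1464–1499.

[4] M. B. Cohen, Y. T. Lee and Z. Song (2021). "Solving linear programs in the current matrix multiplication time," *Journal of the ACM*, 68(1).

[5] D. Dadush, S. Huiberts, B. Natura and L. A. Végh (2020). "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Proceedings of STOC*; arXiv:1912.06252.

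[6] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh (2024). "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," *Proceedings of STOC*.

[7] D. Dadush, H. Ma, B. Natura and L. A. Végh (2026). "Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following," *Proceedings of STOC*.

[8] D. Dadush, B. Natura and L. A. Végh (2020). "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," *Proceedings of FOCS*.

[9] C. C. Gonzaga (1989). "An algorithm for solving linear programming problems in $O(n^3L)$ operations," in N. Megiddo, ed., *Progress in Mathematical Programming*, Springer, 1–28.

[10] N. Halko, P. G. Martinsson and J. A. Tropp (2011). "Finding structure with randomness," *SIAM Review*, 53, 217–288.

[11] S. Jiang, R. Kyng and G. Zöcklein (2026). "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403.

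[12] N. Karmarkar (1984). "A new polynomial-time algorithm for linear programming," *Combinatorica*, 4, 373–395.

[13] T. Kitahara and S. Mizuno (2013). "A bound for the number of different basic solutions generated by the simplex method," *Mathematical Programming*, 137, 579–586.

[14] D. E. Knuth (1985). "Semi-optimal bases for linear dependencies," *Linear and Multilinear Algebra*, 17, 1–4.

[15] Y. T. Lee and S. S. Vempala (2021). "Tutorial on the robust interior point method," arXiv:2108.04734.

[16] Y. Li, J. Tang and C. Fang (2026). "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390.

[17] S. Mehrotra (1992). "Deferred rank one updates in $O(n^3L)$ interior point algorithm," *Journal of the Operations Research Society of Japan*, 35(4).

[18] R. D. C. Monteiro and J. W. O'Neal (2003). "Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers," Technical Report, Georgia Institute of Technology.

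[19] R. D. C. Monteiro and T. Tsuchiya (2003). "A variant of the Vavasis–Ye layered-step interior-point algorithm for linear programming," *SIAM Journal on Optimization*, 13, 1054–1079.

[20] J. Poulson (2020). "High-performance sampling of generic determinantal point processes," *Philosophical Transactions of the Royal Society A*, 378.

[21] É. Tardos (1986). "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research*, 34, 250–256.

[22] P. M. Vaidya (1990). "An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations," *Mathematical Programming*, 47, 175–201.

[23] S. A. Vavasis and Y. Ye (1996). "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming*, 74, 79–120.
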